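\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}

\title[Subgame perfection in Lipschitz stopping games]{Subgame perfection in Lipschitz stopping games in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite-horizon $N$-player stopping games whose payoffs are settled once everybody has stopped and are $\delta$-Lipschitz in the stopping times. The first part concerns pure strategies, with simultaneous moves and payoffs in $[0,1]$. Two players always have a pure subgame-perfect $\delta$-equilibrium. For every $N\geq3$ and every $\delta>0$, we give a deterministic game with no pure subgame-perfect $\eps$-equilibrium for any $\eps<1/2$. Conversely, the error $1/2+(N-1)\delta$ can be attained if $N=3$ or the payoffs are deterministic. The second part allows mixed strategies. We give games with arbitrarily small $\delta$ in which two players together receive almost $0$ in every subgame-perfect equilibrium with simultaneous moves, and almost $1$, the maximum possible, under every order of sequential moves. One example has three players and one coin toss; another has four players and deterministic payoffs.
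\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game \cite{Dynkin} is over as soon as somebody stops; see \cite{SS,HHM,SST} for the existence of approximate equilibria in discrete time. Bayraktar and Zhou \cite{BZ} and Zhou \cite{Z1,Z2,Z3} study games that go on until everybody has stopped, and in which the players react to the stops they observe. For two players in discrete time, Zhou \cite{Z1} obtains a mixed Nash equilibrium when moves are simultaneous, and a pure one when they are sequential. He then suggests that this distinction should matter little if the payoffs are continuous in the stopping times. This is supported by \cite{Z2,Z3}, where uniform continuity yields pure $\eps$-Nash equilibria in continuous time, on a countable probability space and for any number of players.

In this paper we ask how far that principle extends when equilibria are required to be subgame perfect. We consider the game
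$$u^i=\E\left[U^i(t_1,\dotso,t_N)\right],\quad i=1,\dotso,N,$$
where $t_j\in\{0,\dotso,T\}$ is the stage at which player $j$ stops, and $U^i$ is $\delta$-Lipschitz in $(t_1,\dotso,t_N)$. Playing a fixed Lipschitz game on finer and finer time grids sends $\delta$ to $0$. We find that the principle survives for two players and fails for three.

The first part of the paper deals with pure strategies, simultaneous moves and payoffs in $[0,1]$. As $\delta\to0$, the smallest error that can be guaranteed in all subgames tends to $0$ for two players and to exactly $1/2$ for three. For deterministic payoffs the limit is exactly $1/2$ for every $N\geq3$. The lower bound comes from a leader whose stop starts a race between two followers. The loser of the race would like to stop together with the leader, but then the leader would rather not stop.

The second part shows that randomization does not remove the difference between the two kinds of moves. In our examples the total payoff of two followers is almost $0$ in every sufficiently accurate subgame-perfect equilibrium with simultaneous moves. It is almost $1$ with sequential moves, even if their order depends on the history. The accuracy needed does not depend on $\delta$. Three players suffice if one coin is tossed, and four suffice for a fixed deterministic game on all fine grids.

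The closest counterexamples we know for stopping games rest on a discontinuity. In the three-player continuous-time game of Laraki, Solan and Vieille \cite{LSV}, which has no $\eps$-equilibrium for small $\eps$, payoffs jump when the order of two stops is reversed. Solan and Vieille \cite{SV} and Cardozo \cite{Cardozo} rule out subgame-perfect $\eps$-equilibria, in pure and in mixed strategies respectively, in undiscounted games with an infinite horizon. Our games have a finite horizon and Lipschitz payoffs. On the positive side, Doraszelski and Escobar \cite{DE} show that the order of moves has a vanishing effect on Markov perfect equilibria in separable games with noisy transitions and short periods. Our examples use the preemption race of Fudenberg and Tirole \cite{FT}. That a race among later movers can pull them to the date of an earlier move was observed by Argenziano and Schmidt-Dengler \cite{AS}.

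Section 2 sets up the model and treats pure strategies. Section 3 compares simultaneous and sequential moves in mixed strategies. Section 4 relates the results to \cite{Z1,Z3} and records the cases left open.

\section{Stopping games where players use pure strategies}

This section introduces the game and bounds the error of pure equilibria under simultaneous moves. Its main result is Theorem~\ref{t1}.

Let $(\Omega,\cF,(\cF_t)_{t=0,\dotso,T},\PP)$ be a filtered probability space, and write $\E_t[\cdot]:=\E[\cdot|\cF_t]$. Relations between random variables hold almost surely. For $i=1,\dotso,N$, let $U^i:\{0,\dotso,T\}^N\times\Omega\to\R$ be bounded, with $U^i(t_1,\dotso,t_N)$ measurable with respect to $\cF_{t_1\vee\dotsb\vee t_N}$.

\begin{definition}
The game is $\delta$-Lipschitz if, for all $i$ and all arguments,
$$|U^i(t_1,\dotso,t_N)-U^i(t'_1,\dotso,t'_N)|\leq\delta\max_j|t_j-t'_j|.$$
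\end{definition}

A player is \emph{active} until she stops. At each stage $t<T$ every active player stops or waits, knowing $\cF_t$ and all moves of earlier stages. At stage $T$ all active players stop. Under the \emph{simultaneous rule}, the moves of a stage are made at once. Under a \emph{sequential rule}, they are made one at a time, and each is observed immediately. The order at stage $t$ may be any $\cF_t$-measurable function of the moves of earlier stages.

A \emph{position} consists of the current stage and the moves observed so far. A \emph{strategy} assigns an $\cF_t$-measurable probability of stopping to each stage-$t$ position at which the player moves. It is \emph{pure} if these probabilities are $0$ or $1$. Players randomize independently. For two players, pure strategies induce the strategies of type A in \cite{Z1}, or those of type B for a player who always moves second.

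\begin{definition}
A strategy profile is an $\eps$-perfect equilibrium if, from every position of every stage $t$, no player can raise her $\cF_t$-conditional expected payoff by more than $\eps$ by changing her strategy.
\end{definition}

\begin{theorem}\label{t1}
Consider $\delta$-Lipschitz games with payoffs in $[0,1]$ under the simultaneous rule.
\begin{itemize}
\item[(i)] If $N=2$, there is a pure $\delta$-perfect equilibrium.
\item[(ii)] If $N=3$, or if $N\geq3$ and the payoffs are deterministic, there is a pure $\left(\frac12+(N-1)\delta\right)$-perfect equilibrium.
\item[(iii)] For every $N\geq3$ and $\delta>0$, there is such a game, with $\Omega$ a single point, that has no pure $\eps$-perfect equilibrium for any $\eps<\frac12$.
\end{itemize}
\end{theorem}

\begin{remark}
Under any sequential rule, backward induction gives a pure $0$-perfect equilibrium. The error in (iii) is therefore due to simultaneous moves alone.
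\end{remark}

\subsection{The example}

For $k=1,2,3$ and $s\geq0$, let
\begin{equation}\label{ef}
f_k(s):=\min\{1,(k-s)^+\}.
\end{equation}
Thus $f_k=1$ on $[0,k-1]$ and $f_k=0$ on $[k,\infty)$.

\begin{proof}[Proof of Theorem~\ref{t1}(iii)]
Let $T=3n$, and call $s_i:=t_i/n\in[0,3]$ the \emph{date} at which player $i$ stops. Player 1 is the leader, and players 2 and 3 are the followers. Set
\begin{equation}\label{ex1}
\begin{aligned}
U^1&:=\tfrac12f_1(s_1)+(1-f_3(s_1))\,f_2(s_2\wedge s_3),\\
U^2&:=f_2(s_1)f_2(s_2)(1-f_2(s_3))+\tfrac12(1-f_3(s_2)),\\
U^3&:=f_2(s_1)f_2(s_3)(1-f_2(s_2))+\tfrac12(1-f_3(s_3)),
\end{aligned}
\end{equation}
and $U^i:=0$ for $i>3$. In each line at most one summand is nonzero, so the payoffs lie in $[0,1]$. The game is $(4/n)$-Lipschitz, and we take $n\geq4/\delta$.

Suppose that a pure $\eps$-perfect equilibrium with $\eps<1/2$ produces the dates $s_1,s_2,s_3$. The leader secures $1/2$ by stopping at date $0$. An active follower secures $1/2$, from any position, by waiting until date $3$. Hence these three players have positive payoffs. There are three cases.

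\textbf{Case 1}: $s_1\geq1$. Since $U^1>0$, we have $s_1>2$ and $s_l<2$ for some follower $l$. Then $U^l=0$, a contradiction.

\textbf{Case 2}: $s_2\wedge s_3\leq s_1<1$. The leader receives at most $1/2$. If she waits until date $3$ instead, the moves of the others up to and including date $s_1$ are unchanged. She then receives $1$, a contradiction.

\textbf{Case 3}: $s_1<1$ and $s_1<s_2\wedge s_3$. Some follower receives at most $1/2$. This is clear if $s_2\vee s_3\geq2$; otherwise it follows from $a(1-b)+b(1-a)\leq1$ for $a,b\in[0,1]$. Say it is player 2, and let her stop at date $s_1$ instead. Player 3 is still active afterwards, and her payoff from stopping at date $s$ is now $(1-f_3(s))/2$. By perfection this must be positive, so she stops after date $2$. Player 2 then receives $1$, a contradiction.
\end{proof}

\subsection{Two and three players}

We construct equilibria backwards in time with the following lemma.

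\begin{lemma}\label{l1}
Fix a position at stage $t<T$. For each set $B$ of active players, choose a pure $\eps$-perfect equilibrium to be played if exactly $B$ stops at $t$, and let $v(B)$ be its $\cF_t$-conditional payoff vector. Let $A$ be an $\cF_t$-measurable set of active players such that
\begin{itemize}
\item[(a)] $v^i(A\cup\{i\})\leq v^i(A)+\eps$ for each active $i\notin A$;
\item[(b)] $v^i(A)\geq\min\{v^i(A\setminus\{i\}),\,1-\eps\}$ for each $i\in A$.
\end{itemize}
Then letting $A$ stop at $t$ gives a pure $\eps$-perfect equilibrium from that position.
\end{lemma}

\begin{proof}
A player who stops has no further moves. So $i\notin A$ obtains $v^i(A\cup\{i\})$ by stopping, and at most $v^i(A)+\eps$ by waiting, whatever she does later. A player $i\in A$ obtains at most $\min\{v^i(A\setminus\{i\})+\eps,1\}$ by waiting.
\end{proof}

The chosen equilibria may depend on events in $\cF_t$, since profiles for the later stages can be pasted along such events.

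\begin{proof}[Proof of Theorem~\ref{t1}(i)]
If $j$ stops alone at $t<T$, let the other player $l$ stop optimally from every later stage. Denote the resulting $\cF_t$-conditional payoff vector by $X_t(j)$. Since $l$ could stop at $t+1$,
\begin{equation}\label{etie}
U^l(t,t)\leq X^l_t(j)+\delta.
\end{equation}
This is an approximate form of a familiar condition for pure equilibria in Dynkin games; see \cite{HHM}.

Let $V_T:=U(T,T)$. Given $V_{t+1}$, call $j$ \emph{eager} at $t$ if $X^j_t(j)>\E_t[V^j_{t+1}]$. If nobody is eager, both players wait and $V_t:=\E_t[V_{t+1}]$. Otherwise one eager player $j$ stops and $V_t:=X_t(j)$. If both are eager, we take $j=1$ when $X^1_t(1)\geq X^1_t(2)$, and $j=2$ otherwise. By \eqref{etie}, Lemma~\ref{l1} applies at every stage with $\eps=\delta$.
\end{proof}

For three players we need a substitute for \eqref{etie}.

\begin{lemma}\label{l2}
Let $N=3$ and $\eps=1/2+2\delta$. Suppose that all players are active at stage $t<T$, and fix a player $j$. The equilibria in Lemma~\ref{l1} for the sets $\{j\}$ and $\{j,l\}$, $l\neq j$, can be chosen so that
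$$v^l(\{j,l\})\leq v^l(\{j\})+\eps,\quad l\neq j.$$
\end{lemma}

\begin{proof}
If $t+1=T$, this follows from the Lipschitz property. Let $t+1<T$. It suffices to prove the inequality for payoffs conditioned on $\cF_{t+1}$.

With $t_j=t$ fixed, the other two players face a $\delta$-Lipschitz game on the stages $t+1,\dotso,T$. Let $\sigma$ be the equilibrium of this game constructed above, and write $X(l):=X_{t+1}(l)$ and $V:=V_{t+1}$.

Suppose that $\{j,l\}$ stops at $t$, and let $l'$ be the remaining player. Replacing $t_l$ by $t+1$ and $t_{l'}$ by $t_{l'}\vee(t+2)$ changes the payoffs by at most $\delta$. Hence
\begin{equation}\label{ebest}
\text{player $l'$ can obtain at most }X^{l'}(l)+\delta.
\end{equation}
Her \emph{default} strategy is to wait at $t+1$ and then to play as if $l$ had stopped at $t+1$. It gives every player a payoff within $\delta$ of the one in that scenario. By \eqref{ebest} it is $2\delta$-optimal at $t+1$. It is also $2\delta$-optimal later, since it is then optimal for a payoff within $\delta$ of the true one. We distinguish two events in $\cF_{t+1}$.

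\textbf{Case 1}: $X^l(l)\leq V^l+1/2$ for both $l\neq j$. Use $\sigma$ after $\{j\}$, and the default strategy after each pair. After $\{j,l\}$, player $l$ receives at most $X^l(l)+\delta\leq V^l+\eps$.

\textbf{Case 2}: $X^i(i)>V^i+1/2$ for some $i\neq j$. Let $k$ be the third player. Under $\sigma$ it must be $k$ who stops at $t+1$, since otherwise $V^i\geq X^i(i)$. So $V=X(k)$, and
$$X^i(i)>\tfrac12>X^i(k).$$
After $\{j\}$, modify $\sigma$ by letting $i$ stop at $t+1$ in place of $k$. This is $\eps$-perfect by \eqref{etie} and Lemma~\ref{l1}, because $X^i(i)\geq1-\eps$. Its payoff vector is $X(i)$.

After $\{j,i\}$, use the default strategy, which gives $i$ at most $X^i(i)+\delta$.

After $\{j,k\}$, let $i$ stop at $t+1$, and use her default strategy at later stages. This is $\eps$-perfect, since by \eqref{ebest} she cannot obtain more than $1/2+\delta$. The outcome is $(t_j,t_k,t_i)=(t,t,t+1)$. Its payoffs are within $2\delta$ of those of $(t,t+2,t+1)$, so $k$ receives at most $X^k(i)+2\delta$.
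\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(ii) for $N=3$]
We use backward induction over the positions at which everybody is active. The induction hypothesis provides the equilibrium after $\emptyset$, and Lemma~\ref{l2} provides one after each singleton. If $v^j(\{j\})\leq v^j(\emptyset)$ for all $j$, take $A=\emptyset$. Otherwise take $A=\{j\}$ for the least $j$ that violates this inequality, and use the equilibria of Lemma~\ref{l2} for this $j$ after the pairs containing $j$. After any other pair, let the last player stop optimally. Lemma~\ref{l1} applies in both cases.
\end{proof}

\subsection{Deterministic payoffs}

We round the payoffs to $0$ and $1$, and halt the clock whenever somebody stops. Allowing several rounds of moves at one instant goes back to Simon and Stinchcombe \cite{SiSt}. That winners need no further incentives is a standard observation in games with two payoff levels; see e.g.\ \cite{Ummels}.

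\begin{proof}[Proof of Theorem~\ref{t1}(ii) for deterministic payoffs]
Our strategies will ignore $\omega$. A deviator then gains nothing from observing it, so we may take $\Omega$ to be a single point.

\textbf{Part 1}: An auxiliary game. Let $K:=(T-N+1)^+$. The \emph{clock} shows the number of earlier stages at which nobody stopped, capped at $K$. Let $\hat t_i$ be its reading at stage $t_i$. At most $N-1$ stages before $t_i$ contain a stop, so
\begin{equation}\label{eclock}
0\leq t_i-\hat t_i\leq N-1.
\end{equation}
In the auxiliary game, player $i$ \emph{wins} and receives $1$ if $U^i(\hat t_1,\dotso,\hat t_N)\geq1/2$. Otherwise she receives $0$.

A \emph{state} $q$ consists of the current reading $k$ and the values $\hat t_i$ of the players who have stopped. If $k=K$ or nobody is active, the winners are already determined. Otherwise the stage is at most $k+N-1<T$, so nobody is forced to stop. If nobody stops, the clock advances and we reach a state $q^+$. If a nonempty set $A$ stops, the clock stays at $k$ and we reach a state $q+A$. Put $q+\emptyset:=q$. The auxiliary game from any position depends only on the state, and
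$$(q+A)+B=q+(A\cup B)$$
for disjoint sets $A,B$ of active players.

\textbf{Part 2}: The auxiliary game has a pure $0$-perfect equilibrium, simply called an equilibrium in this part. A \emph{plan} at a state $q$ with $k<K$ is a pair $(A,\sigma)$ with the following properties: $A$ is a possibly empty set of active players, $\sigma$ is an equilibrium from $q+A$ in whose first round nobody stops, and all members of $A$ win under $\sigma$.

We show that every such state has a plan, and that every plan yields an equilibrium from $q$ with the same winners. The proof is by induction on $K-k$ plus the number of active players. Both claims are trivial if nobody is active. Otherwise, equilibria exist from all successors of $q$, either by induction or because the clock shows $K$. We use arbitrary ones wherever the continuation is not specified below.

Let $(A,\sigma)$ be a plan. If $A=\emptyset$, then $\sigma$ is the required equilibrium. Otherwise let $A$ stop, and continue with $\sigma$. If a player $i\notin A$ stops together with $A$, the state is $(q+A)+\{i\}$. In this case continue as $\sigma$ does when $i$ alone stops in its first round. The members of $A$ win, so they cannot gain. Every deviation of another player gives her the same result as some deviation from $\sigma$. So we have an equilibrium from $q$.

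To find a plan at $q$, choose a plan $(A_i,\sigma_i)$ at $q+\{i\}$ for each active $i$. If some $i$ wins under $\sigma_i$, then $(A_i\cup\{i\},\sigma_i)$ is a plan at $q$. Otherwise let everybody wait. If $i$ alone stops, continue with the equilibrium yielded by $(A_i,\sigma_i)$, in which she loses. This defines an equilibrium $\sigma$ from $q$, and $(\emptyset,\sigma)$ is a plan.

\textbf{Part 3}: Play the equilibrium of Part 2 in the original game, and fix a position and a player. If she wins from there, her payoff is at least $1/2-(N-1)\delta$ by \eqref{eclock}. If she loses, she also loses after every deviation, so no deviation gives her more than $1/2+(N-1)\delta$. Since payoffs lie in $[0,1]$, she gains at most $1/2+(N-1)\delta$ in either case.
\end{proof}

\section{Stopping games where the order of moves changes the payoffs}

We now allow mixed strategies, and compare equilibrium payoffs under the different rules. The main results of this section are the following two theorems.

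\begin{theorem}\label{t2}
For every $\eta\in(0,1)$ there is $\eps>0$ with the following property. For every $\delta>0$ there is a three-player $\delta$-Lipschitz game, with $|\Omega|=2$ and payoffs in $[-1,2]$, in which every $\eps$-perfect equilibrium satisfies
\begin{align*}
u^2+u^3&\leq\eta&&\text{under the simultaneous rule,}\\
u^2+u^3&\geq1-\eta&&\text{under every sequential rule.}
\end{align*}
\end{theorem}

In these games information arrives at stage $2$, however small $\delta$ is. With one more player no information is needed, and one game serves for all fine grids.

\begin{theorem}\label{t3}
For every $\eta\in(0,1)$ there are $\eps>0$, $m\in\mathbb N$ and Lipschitz functions $U^1,\dotso,U^4:[0,3]^4\to[-3,1]$ with the following property. Let $n\geq m$ and $T=3n$, and consider the payoffs $U^i(t_1/n,\dotso,t_4/n)$ on any finite filtered probability space. Then every $\eps$-perfect equilibrium satisfies
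\begin{align*}
u^3+u^4&\leq\eta&&\text{under the simultaneous rule,}\\
u^3+u^4&\geq1-\eta&&\text{under every sequential rule.}
\end{align*}
\end{theorem}

\begin{remark}
These games are finite, so they have $0$-perfect equilibria under every rule. In both examples the displayed sum is at most $1$ for every profile, and each of the two players can secure $0$. Thus the gap is essentially as large as it can be. The filtration in Theorem~\ref{t3} allows for public lotteries, including lotteries over the order of moves.
\end{remark}

Section 3.1 shows that Theorem~\ref{t2} needs three players. The two theorems are proved in Sections 3.2 and 3.3.

\subsection{Two-player case}

\begin{proposition}\label{p1}
For every two-player $\delta$-Lipschitz game, there are a pure $\delta$-perfect equilibrium under the simultaneous rule and a pure $\delta$-perfect equilibrium under some sequential rule that produce the same stopping times.
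\end{proposition}

\begin{proof}
After an affine change of payoffs, take the equilibrium in the proof of Theorem~\ref{t1}(i). When both players are active, let player 2 move first if she alone is eager, and let player 1 move first otherwise. The first mover acts as in that equilibrium. The second mover stops if and only if she is eager and the first has waited. At later stages a sole active player stops optimally. This produces the same stopping times.

Each prescribed action is optimal given the prescribed continuation, except that the second mover may gain up to $\delta$ by joining a stop; see \eqref{etie}. She has no moves after doing so. Backward induction, as in Lemma~\ref{l1}, now bounds every gain by $\delta$.
\end{proof}

In the rest of this section $\Omega$ is finite, null points are discarded, and a position includes the current atom of the filtration. We fix an $\eps$-perfect equilibrium $\sigma$. Probabilities and expectations refer to play under $\sigma$ from the position, or after the moves, under discussion.

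Each example has one parameter, $\theta$ or $\lambda$, and $\eps$ is taken small in terms of it. The symbol $O(\eps)$ denotes a quantity bounded in absolute value by $C\eps$, where $C$ depends on that parameter only. We often use that an action which is worse than the alternative by $a>0$ has probability at most $\eps/a$.

\subsection{Proof of Theorem~\ref{t2}}

Let $\theta:=\eta/9$, $T:=n+2$ and
$$x_i:=\min\{1,(T-t_i)/n\}.$$
So $x_i=1$ if $t_i\leq2$, and $x_i=0$ if $t_i=T$. Let $\xi$ equal $0$ or $2$ with probability $1/2$ each. It is revealed at the start of stage $2$, and $\cF_0,\cF_1$ are trivial. Player 1 is the leader, and players 2 and 3 are the followers. With $d:=x_2(1-x_3)+x_3(1-x_2)$, set
\begin{align*}
U^1&:=(2-\xi)d-\tfrac12x_1,\\
U^2&:=x_2\big(\xi x_1(1-x_3)-\theta\big),\\
U^3&:=x_3\big(\xi x_1(1-x_2)-\theta\big).
\end{align*}
If everybody stops by stage $1$, the payoffs do not depend on $\xi$, so the measurability requirement holds. The game is $(7/n)$-Lipschitz, and we take $n\geq7/\delta$. A follower secures $0$ by waiting until $T$, and
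$$S:=U^2+U^3\leq\xi x_1.$$
Let $L$ be the event that the leader stops by stage $1$. Let $D$ be the event that exactly one follower stops by stage $1$.

\begin{lemma}\label{l3}
The following hold under every rule.
\begin{itemize}
\item[(a)] If $\xi=0$ has been revealed, or a follower has stopped by stage $2$, then $\E[x_l]\leq\eps/\theta$ for every active follower $l$.
\item[(b)] If the leader and follower $l$ have stopped by stage $2$ and the other follower is active, then $\E[U^l]\geq\E[\xi]-\theta-O(\eps)$.
\item[(c)] Given any moves in stages $0$ and $1$, and before $\xi$ is revealed, $\E[S]\leq\E[\xi x_1]=1_L+O(\eps)$. Moreover,
\begin{align*}
&\E[U^1]=1_D-\tfrac12+O(\eps)&&\text{on }L,\\
&1_D-\tfrac14-O(\eps)\leq\E[U^1]\leq1_D+O(\eps)&&\text{off }L.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
In (a) we have $U^l=-\theta x_l$, while $l$ can secure $0$. Part (b) follows from (a).

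For (c), part (a) at the start of stage $2$ gives
$$\E[(2-\xi)d]=\E[d\,|\,\xi=0]=1_D+O(\eps).$$
On $L$ we have $x_1=1$. Off $L$ the leader is active at stage $2$, and her payoff is $-x_1/2$ if $\xi=2$. Hence $\E[\xi x_1]=\E[x_1|\xi=2]\leq2\eps$, and $\E[x_1]\leq1/2+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\textbf{Part 1}: The simultaneous rule. The leader's action at stage $1$ does not affect $D$. By Lemma~\ref{l3}(c), waiting there is better than stopping by at least $1/4-O(\eps)$. Therefore, if she waits at stage $0$, then whatever the followers do at that stage,
\begin{equation}\label{e31}
\PP(L)=O(\eps),\qquad\E[S]\leq O(\eps),\qquad\E[U^1]\geq\PP(D)-\tfrac14-O(\eps).
\end{equation}

Let $p$ be the probability that the leader stops at stage $0$, and $r$ the probability that neither follower does. If some follower stops at stage $0$, then by Lemma~\ref{l3}(a) the leader's action changes the probability of $D$ by $O(\eps)$ only. So waiting at stage $0$ is better than stopping by at least $1/4-r-O(\eps)$, and
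\begin{equation}\label{e32}
p\left(\tfrac14-r\right)\leq O(\eps).
\end{equation}

Next consider, for each follower, the deviation to stopping surely at stage $0$. We add the two gains, conditioning on the set $A$ that stops at stage $0$ under $\sigma$. If $A=\{1\}$, the sum is at least $2(1-\theta)-1-O(\eps)$ by Lemma~\ref{l3}(b). If $A=\emptyset$, it is at least $-2\theta-O(\eps)$ by \eqref{e31}. If $A$ contains a follower, her gain is $0$ and that of the other follower is at least $-\theta$. The two gains total at most $2\eps$, so
\begin{equation}\label{e33}
pr\leq2\theta+O(\eps).
\end{equation}
Adding \eqref{e32} and \eqref{e33} gives $p\leq8\theta+O(\eps)$. By \eqref{e31}, $u^2+u^3\leq8\theta+O(\eps)\leq\eta$.

\textbf{Part 2}: A sequential rule. Suppose that a follower has stopped and the leader is to move, at stage $0$ or $1$. By Lemma~\ref{l3}(a), her action changes the probability of $D$ by $O(\eps)$ only. By Lemma~\ref{l3}(c), she stops with probability $O(\eps)$ at every such position of stage $1$, and hence also at every such position of stage $0$.

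Consequently a follower who is the first player to stop, at stage $0$ or $1$, expects at most $-\theta+O(\eps)$. There are four positions at which this can happen, so
\begin{equation}\label{e34}
\PP(\text{a follower stops first, and does so by stage }1)=O(\eps).
\end{equation}
In particular $\PP(D\setminus L)=O(\eps)$, and Lemma~\ref{l3}(c) gives
\begin{equation}\label{e35}
u^1\leq\tfrac12\PP(L)+O(\eps).
\end{equation}

Now suppose that only the leader has stopped at stage $0$, and let $\pi$ be the probability that neither follower stops at stage $1$. For each follower, consider the deviation to stopping at stage $1$ whenever the other has not yet stopped. When this changes the play, it gives her at least $1-\theta-O(\eps)$. In that event, under $\sigma$, either the other follower stops at stage $1$ and she receives at most $0$, or neither stops and together they expect at most $1$. So the two gains total at least $\pi(1-2\theta)-O(\eps)$, and $\pi=O(\eps)$.

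Together with Lemma~\ref{l3}(a), this shows that $D$ has probability $1-O(\eps)$ once the leader has stopped first at stage $0$. By \eqref{e34}, she has the opportunity to do so with probability $1-O(\eps)$. Hence $u^1\geq1/2-O(\eps)$, and \eqref{e35} gives $\PP(L)\geq1-O(\eps)$.

Using \eqref{e34} again, with probability $1-O(\eps)$ the leader stops first and does so by stage $1$. This event is independent of $\xi$. The next mover is then a follower, who moves by stage $2$ and can secure the payoff in Lemma~\ref{l3}(b). The other follower can secure $0$. Averaging over $\xi$, we obtain $u^2+u^3\geq1-\theta-O(\eps)\geq1-\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

A second leader now supplies the urgency that came from the coin. Take an integer $m\geq8/\eta$, and let $\lambda:=m^{-2}$. For the dates $s_i=t_i/n$ and $f_3$ as in \eqref{ef}, put
$$x_i:=f_3(s_i),\qquad c_i:=2(s_i-1)^+,\qquad e:=x_1(1-x_2)+x_2(1-x_1).$$
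Players 1 and 2 are the leaders, and players 3 and 4 are the followers. Set
\begin{align*}
U^1&:=x_1(1-x_2-\lambda-c_1)+(1-x_1)(1-x_2)(x_3\vee x_4),\\
U^3&:=x_3\big(e(1-x_4)-\lambda^2-c_3\big).
\end{align*}
Define $U^2$ by exchanging the indices 1 and 2, and $U^4$ by exchanging 3 and 4. These functions are Lipschitz, and they take values in $[-3,1]$ because $x_ic_i\leq2$. Every player secures at least $0$ by waiting until date $3$. We will use the bounds
\begin{equation}\label{e41}
U^1\leq1-x_2,\qquad U^2\leq1-x_1,\qquad U^3+U^4\leq e,
\end{equation}
\begin{equation}\label{e42}
U^1+U^2\leq e+2(1-x_1)(1-x_2)(x_3\vee x_4)\leq2-e.
\end{equation}

\begin{lemma}\label{l4}
Let $\eps\leq\lambda^3/8$. The following hold under every rule.
\begin{itemize}
\item[(a)] If one leader has stopped by date $2$ and the other leader $l$ is active, then $\E[x_l]=O(\eps)$. The same holds for the two followers.
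\item[(b)] If a follower has stopped by date $2$ and both leaders are active, then $\E[x_1],\E[x_2]\leq2\eps/\lambda$, and $\E[U^1],\E[U^2]\geq1-O(\eps)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) we have $U^l\leq-\lambda^2x_l$, while $l$ can secure $0$.

In (b) we have $U^1=1-x_2-(\lambda+c_1)x_1$, and symmetrically for $U^2$. So it suffices to bound $\E[x_1]$ and $\E[x_2]$. We use backward induction over the positions in (b); at stage $T$ both expectations vanish.

Let player 1 deviate to waiting until date $3$, and write $x_2'$ for the resulting value of $x_2$. Run the two plays with the same random numbers, so that they agree until she stops under $\sigma$. If player 2 stops before her or in the same move, then $x_2'=x_2$. Otherwise $x_2'\leq x_1$, because $f_3$ is nonincreasing. In either case $x_2'\leq x_1+x_2$. Applying this inequality from any later position in (b), the induction hypothesis shows that $\E[x_2']\leq4\eps/\lambda\leq\lambda/2$ from that position.

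Now condition on the play up to and including the move in which player 1 stops under $\sigma$. If player 2 is still active, the deviating play continues from a later position in (b). So in all cases the conditional mean of $x_2'-x_2$ is at most
$$\min\{x_1,\lambda/2\}\leq(\lambda/2+c_1)x_1.$$
Here we used that $x_1=1$ if $s_1\leq2$, and $c_1\geq2$ otherwise. The deviation therefore gains
$$\E[(\lambda+c_1)x_1]-\E[x_2'-x_2]\geq\tfrac\lambda2\,\E[x_1].$$
Hence $\E[x_1]\leq2\eps/\lambda$. The argument for player 2 is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\textbf{Part 1}: The simultaneous rule. Consider a position at a stage $k<m$ at which everybody is active. Its date is at most $1$, so a player who stops there has $x_i=1$ and $c_i=0$. Let $A$ be the set that stops at this stage. Let $p$ be the probability that $A$ contains exactly one leader, $z$ the probability that it contains no leader, and $r$ the probability that it contains no follower.

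Let $g:=\E[e]$, and let $g'$ be the expectation of $e$ after nobody stops at this stage. By Lemma~\ref{l4}(b),
\begin{equation}\label{e43}
g\leq p+zrg'+O(\eps).
\end{equation}
We examine three kinds of unilateral deviations at this stage. For each kind we add the gains of the two players concerned, conditioning on $A$.

\textbf{Case 1.1}: A leader stops surely. She receives $-\lambda$ if the other leader is in $A$, and at least $1-\lambda-O(\eps)$ otherwise, by Lemma~\ref{l4}(a). By \eqref{e41}, her gain is at least $-\lambda-O(\eps)$ for every $A$. For $A=\emptyset$, the two gains total at least $g'-2\lambda-O(\eps)$ by \eqref{e42}. Hence
\begin{equation}\label{e44}
zrg'\leq2\lambda+O(\eps).
\end{equation}

\textbf{Case 1.2}: A leader waits surely. Suppose that she is the only leader in $A$, so that $\sigma$ gives her at most $1-\lambda$. After the deviation she expects at least $1-O(\eps)$ if $A$ contains a follower, by Lemma~\ref{l4}(b), and at least $-\eps$ otherwise. If both leaders are in $A$, she gains at least $\lambda-\eps\geq0$. Hence
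\begin{equation}\label{e45}
p(\lambda-r)\leq O(\eps).
\end{equation}

\textbf{Case 1.3}: A follower stops surely. She always receives at least $-\lambda^2$. If $A$ consists of a single leader, she expects at least $1-\lambda^2-O(\eps)$ by Lemma~\ref{l4}(a), so the two gains total at least $1-2\lambda^2-O(\eps)$. If $A=\emptyset$, they total at least $-g'-2\lambda^2$ by \eqref{e41}. For every other $A$, a follower outside $A$ receives at most $0$ under $\sigma$, so they total at least $-2\lambda^2$. Hence
\begin{equation}\label{e46}
r(p-zg')\leq2\lambda^2+O(\eps).
\end{equation}

If $r\leq\lambda/2$, then $p=O(\eps)$ by \eqref{e45}. If $r>\lambda/2$, then $p\leq zg'+4\lambda+O(\eps)$ by \eqref{e46}. Since $z\leq1-p$, in both cases
$$p\leq\phi(g')+4\lambda+O(\eps),\qquad\text{where }\phi(a):=\frac a{1+a}.$$
Together with \eqref{e43} and \eqref{e44}, this gives $g\leq\phi(g')+7\lambda$ for small $\eps$.

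Let $\gamma_k$ be the largest value of $\E[e]$ over the stage-$k$ positions at which everybody is active. Then $\gamma_m\leq1$ and $\gamma_k\leq\phi(\gamma_{k+1})+7\lambda$ for $k<m$. The function $\phi$ is increasing and $1$-Lipschitz on $[0,\infty)$, and its $m$th iterate sends $1$ to $1/(m+1)$. Therefore
$$u^3+u^4\leq\gamma_0\leq\frac1{m+1}+7m\lambda\leq\frac8m\leq\eta.$$

\textbf{Part 2}: A sequential rule. Start from any position at which everybody is active. For a follower $l$, let $B_l$ be the event that she stops after date $2$, or while both leaders are active. When she stops in this way, her conditional expected payoff is at most $-\lambda^2x_l/2$. After date $2$ this holds because $c_l\geq2$. Otherwise it holds because Lemma~\ref{l4}(b) gives $\E[e]\leq4\eps/\lambda\leq\lambda^2/2$.

She can replace each such stop by waiting until date $3$. This deviation is a lottery over pure strategies, so it gains at most $\eps$. Hence
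\begin{equation}\label{e47}
\E[x_l1_{B_l}]=O(\eps),\quad l=3,4.
\end{equation}
Off $B_l$ some leader stops by date $2$, so $(1-x_1)(1-x_2)x_l\leq x_l1_{B_l}$. By \eqref{e42} and \eqref{e47},
\begin{equation}\label{e48}
\E[U^1+U^2]\leq1+O(\eps)\quad\text{whenever everybody is active.}
\end{equation}

Now start at the beginning of the game, and let $\pi$ be the probability that nobody stops at stage $0$. By \eqref{e47}, a follower stops first at stage $0$ with probability $O(\eps)$. For each leader, consider the deviation to stopping at stage $0$ whenever nobody has stopped yet. When this changes the play, it gives her at least $1-\lambda-O(\eps)$, by Lemma~\ref{l4}(a). In that event, apart from probability $O(\eps)$, one of two things happens under $\sigma$. Either the other leader stops first at stage $0$ and she receives at most $0$, or nobody stops at stage $0$ and \eqref{e48} applies. So the two gains total at least $\pi(1-2\lambda)-O(\eps)$, and $\pi=O(\eps)$.

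Thus, with probability $1-O(\eps)$, a leader stops first and does so at stage $0$. The next follower to move does so at stage $0$ or $1$, hence by date $1$. By Lemma~\ref{l4}(a), the other leader is then still active with probability $1-O(\eps)$, and in that case this follower secures $1-\lambda^2-O(\eps)$ by stopping. The other follower can secure $0$. Hence $u^3+u^4\geq1-\lambda^2-O(\eps)\geq1-\eta$.
\end{proof}

\section{Comparison with the results in \texorpdfstring{\cite{Z1,Z3}}{earlier work}}

The suggestion in \cite[Section 4]{Z1} concerns Nash equilibria of two-player games, and nothing here contradicts it. For Lipschitz payoffs, Theorem~\ref{t1}(i) and Proposition~\ref{p1} confirm it in a subgame-perfect form, with an error that does not depend on the horizon. Without a restriction on $\delta$, the worst error of pure strategies for payoffs in $[0,1]$ is $1$, by the matching-pennies example of \cite[Remark 2.6]{Z1}. Letting $\delta\to0$ removes all of this error for two players, and exactly half of it for three.

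In \cite[Theorem 2.5]{Z1} the players randomize only until the first stop. For subgame perfection with four players this is not enough, even if $\delta$ is small. Take $N=4$ in \eqref{ex1}, and consider the position at which player 4 has stopped alone at stage $0$. The leader can still secure $(1-1/n)/2$. So the proof of Theorem~\ref{t1}(iii) excludes every pure $\eps$-perfect continuation with $\eps<(1-1/n)/2$.

The formulas \eqref{ex1} also define a continuous-time game on $[0,\infty]^3$, which has pure $\eps$-Nash equilibria for all $\eps>0$ by \cite[Theorem 2.6]{Z3}. The three cases in our proof do not use the grid, and they use perfection only for the last active player. Hence, for $\eps<1/2$, each of these equilibria relies on a threat by the last player that is not $\eps$-optimal for her.

Two cases remain open. For $N\geq4$ and random payoffs, Theorem~\ref{t1} gives the lower bound $1/2$ but no matching upper bound. We also do not know whether Theorem~\ref{t3} has an analogue with three players and deterministic payoffs.

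\end{document}
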